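# Minimax estimation of mutual information under measurement error of unknown distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement error distorts the dependence between signals. Ma and Kingsford corrected mutual information estimates for this distortion and proved asymptotic unbiasedness for categorized signals with a known transition matrix. They left the continuous case open. We determine its minimax error when each of $S$ samples is measured $B\ge2$ times. The signals have a $\beta$-Hölder density on $\mathbb R^d$ that is supported in the unit cube and may vanish anywhere. The errors are additive, independent and identically distributed, with mean zero and an exponential moment. Their law is otherwise unknown. For two scalar signals and every $\beta>0$, and in every dimension when $\beta\le2$, the minimax root mean squared error has order

$$S^{-1/2}+S^{-\frac{\beta}{\beta+d}}(\log S)^{-\frac{\beta+2d}{\beta+d}}+\left(\frac{\log\big(1+\sqrt{(\log S)/B}\big)}{\log S}\right)^{\beta},$$

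uniformly in $B$. The lower bound holds even for known Gaussian error. In this model, two replicates suffice for asymptotic unbiasedness, and the formula identifies how many are needed to match the rate for error-free data.

**Keywords:** measurement error, mutual information, minimax rate, deconvolution, replicates.

## 1 Introduction

Mutual information quantifies linear and nonlinear dependence between signals such as gene expression levels. When the signals are measured with error, an estimator applied directly to the measurements targets the wrong distribution. Averaging replicates reduces the discrepancy, but with a fixed number of replicates it does not disappear as samples accumulate.

Ma and Kingsford [1] studied this problem with $S$ samples and $B$ measurements per sample. Their Theorem 1 gives an asymptotically unbiased estimator for signals grouped into finitely many categories. It requires the transition matrix from true to observed categories to be known and invertible. For continuous signals, they debias the individual terms of a kernel density estimate, provided the bandwidth is large relative to the error. They obtain neither consistency nor a rate for the resulting mutual information estimate, and they ask whether an unbiased estimator exists.

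The theory for error-free samples is more developed. Lepski, Nemirovski and Spokoiny [2] estimated nonsmooth functionals through approximations that can be estimated without bias. Jiao et al. [3] and Wu and Yang [4] used polynomial approximation in this way for discrete entropy. Han, Jiao, Weissman and Wu [5] found the minimax rate for differential entropy over Lipschitz balls of smoothness at most two, allowing the density to vanish. They also proved a lower bound for Hölder balls, which we use. Goldfeld et al. [6] considered the reverse of our problem: estimating the entropy of a blurred variable from clean samples.

The deconvolution results closest to ours concern the signal distribution itself. Deconvolution kernels are due to Stefanski and Carroll [7]. Recovering an unknown error law from replicates goes back to Kotlarski [8] and Li and Vuong [9]. Meister [10] exploited compact support, and Capitao-Miniconi, Gassiat and Lehéricy [11] obtained minimax density rates for compactly supported signals from repeated measurements with unknown noise. Lee and Kennedy [12] found pointwise density rates for binomial mixtures, jointly in the numbers of samples and trials. Y. Ma, Wu and Yang [13] determined how many components are needed to approximate a Gaussian mixture. The reciprocal of their expression appears below as a resolution limit. These works do not give rates for the mutual information of the true signals.

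In this work, we find that rate up to constants, under the assumptions in the abstract. Its first two terms do not involve the error and appear in the entropy lower bound of [5]. Our contribution is the third term, together with the proof that the three terms simply add for every $B$, although the error law is unknown. The main difficulty arises when the terms are comparable. Approximating the entropy then calls for polynomials of degree about $\log S$, while each deconvolution kernel at the finest bandwidth inflates the variance by a power of $S$. We construct a polynomial in several bandwidths whose high degree falls on the coarse ones.

## 2 Methods

### 2.1 Problem setup and main theorem

The true signals $\mu_s=(\mu_{xs},\mu_{ys})\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ are independent with density $f$. Put $d=d_x+d_y$. We observe

$$Z_{sj}=\mu_s+\epsilon_{sj},\qquad 1\le s\le S,\quad 1\le j\le B,$$

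and write $\bar Z_s$ for the average over $j$. The errors are independent of each other and of the signals. Their common law belongs to the class $\mathcal E(\tau)$ defined by $\mathbb E\epsilon=0$ and $\mathbb Ee^{|\epsilon|/\tau}\le2$. The coordinates of an error may be dependent, and its law need not be symmetric or have a density.

Let $\mathcal F(\beta,M)$ consist of the densities on $\mathbb R^d$ that vanish outside $\Omega=[0,1]^d$ and have Hölder norm at most $M$. Thus derivatives of order at most $m=\lceil\beta\rceil-1$ are bounded by $M$, and those of order $m$ are $(\beta-m)$-Hölder with constant $M$. With $H(f)=-\int f\log f$ and marginals $f_x,f_y$, the target is

$$I(f)=H(f_x)+H(f_y)-H(f).\tag{1}$$

Define

$$\mathcal R(S,B)=\inf_{\hat I}\ \sup_{\mathcal F(\beta,M),\,\mathcal E(\tau)}\big(\mathbb E(\hat I-I(f))^2\big)^{1/2}.$$

Write $L=\log S$ and

$$\rho=\frac{\log(1+\sqrt{L/B})}{L}\asymp\begin{cases}\log(eL/B)/L,&B\le L,\\ (BL)^{-1/2},&B>L,\end{cases}$$

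$$\psi(S,B)=S^{-1/2}+S^{-\frac{\beta}{\beta+d}}L^{-\frac{\beta+2d}{\beta+d}}+\rho^\beta .$$

**Theorem 1.** *Fix $\beta,\tau>0$, $d_x,d_y\ge1$ and a sufficiently large radius $M\ge M_0(\beta,d)$. There are positive constants $c,C,S_0$, depending only on these parameters, such that*

$$c\,\psi(S,B)\le\mathcal R(S,B)\le C\,\psi(S,B)$$

*for all $S\ge S_0$ and $B\ge2$, provided at least one of the following holds:*

*(a) $d=2$;  (b) $\beta\le2$;  (c) $BL\le S^{2/(2\beta+d-2)}$.*

*The lower bound holds for a single known Gaussian error law.*

Case (a), two scalar signals, is the dimension considered in [1]. The upper bound follows from a statement about entropy.

**Theorem 2.** *Let $d\ge1$, $B\ge2$ and $S\ge S_0$. There is an estimator of $H(f)$ whose root mean squared error, uniformly over $\mathcal F(\beta,M)$ and $\mathcal E(\tau)$, is at most*

$$C\psi(S,B)\quad\text{if }\beta\le2,\qquad C\big(S^{-1/2}+S^{-\frac{\beta}{2\beta+d-2}}+\rho^\beta\big)\quad\text{if }\beta>2 .$$

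Both classes are preserved by taking marginals, and these bounds do not worsen in lower dimension. The second bound is $O(S^{-1/2}+\rho^\beta)$ under (a) or (c). Applying Theorem 2 to the three terms of (1) therefore proves the upper bound in Theorem 1. The rest of Section 2 constructs the entropy estimator. The lower bound is in Section 3.1.

**Conventions.** Constants $c,C$ depend only on $\beta,d,M,\tau$, with further dependence shown by subscripts. We choose a small constant $\eta>0$ after them, and then take $S$ large. The symbol $\Lambda$ denotes a factor bounded by $S^{C\eta}$ and may change between occurrences. Put $\alpha=\min(\beta,2)$.

Let $n=\lfloor S/4\rfloor$. A first block of $n$ samples estimates the error law, and a second block of $n$ samples estimates the density. A third block consists of an independent Poisson$(n)$ number of further samples, so its averages form a Poisson process. The output is clipped to $[-\log M,0]$, which contains $H(f)$. It is set to zero if the samples run out or a quantity is undefined. Exceptional events of probability $O(1/S)$ then add only $O(1/S)$ to the mean squared error.

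### 2.2 Preliminary reductions: smoothing the density and learning the error

Fix an even real Schwartz function $K$ whose Fourier transform $\widehat K$ is supported in the unit ball and equals one on the ball of radius $1/2$. Put $K_b=b^{-d}K(\cdot/b)$ and $f_b=K_b*f$. All moments of $K$ of positive order vanish, so $\|f_b-f\|_\infty\le Cb^\beta$.

For a bandwidth $h$, define

$$\delta=C_1h^\beta,\qquad \phi_t(v)=v\log(v+t).$$

Here $C_1$ is a large constant independent of $\eta$. In particular, we require $\|f_b-f\|_\infty+b^\beta\le C_1b^\beta/100$ for all $b>0$.

**Lemma 1.** *If $S^{-1/(2\beta)}\le h\le1$ and $|a-f_h|\le h^\beta/L$ on $\Omega$, then*

$$\Big|H(f)+\int_\Omega\phi_\delta(a(x))\,dx\Big|\le C\delta .$$

A pointwise comparison would lose a factor $\log(1/h)$. Han et al. [5] avoid this loss for nonnegative kernels and $\beta\le2$. Section S1.1 gives an argument for our signed kernel and every $\beta$.

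Next let $\kappa(z)=\log\mathbb Ee^{z\cdot\epsilon}$ for $z\in\mathbb C^d$ near zero, and fix an even integer $k_0\ge\max(4,2\beta)$.

**Lemma 2.** *There are a constant $r_0>0$ and an estimator $\hat\kappa$, using two replicates from the first block, with the following property. With probability at least $1-C/S$, $\hat\kappa$ is holomorphic on $|z|<r_0$, is real at real points, and satisfies*

$$|\kappa(z)|+|\hat\kappa(z)|\le C|z|^2,\qquad|\hat\kappa(z)-\kappa(z)|\le CS^{-1/2+1/k_0}|z|^2 .$$

The proof, in Section S1.2, uses a local form of Kotlarski's identity. From now on we condition on a first block for which this event holds.

### 2.3 Few replicates: extrapolating the moment generating function

Suppose $B\le L$. As in [10, 11], compact support allows polynomial extrapolation of a transform. Estimate $\mathcal M(z)=\mathbb Ee^{z\cdot\mu}$ by

$$\widehat{\mathcal M}(z)=e^{-B\hat\kappa(z/B)}\,\frac1n\sum_{s\in\text{block 2}}e^{z\cdot\bar Z_s}.$$

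Let $\widehat{\mathcal M}_k$ be its Taylor polynomial at zero of total degree $k=\lfloor\eta L/\log(eL/B)\rfloor$. Put $h=2e\sqrt d/k$, which has order $\rho$, and define

$$\hat f(x)=(2\pi)^{-d}\int e^{-i\xi\cdot x}\widehat K(h\xi)\widehat{\mathcal M}_k(i\xi)\,d\xi .$$

**Lemma 3.** *For any density $f$ supported in $\Omega$, we have $\|\hat f-f_h\|_\infty\le h^\beta/L$ with probability at least $1-C/S$.*

See Section S1.3 for the proof. By Lemma 1, the estimator $-\int_\Omega\phi_\delta(\hat f)$ proves Theorem 2 when $B\le L$.

### 2.4 Many replicates: correcting a deconvolution estimate to first order

Suppose $B>L$. We choose $h$ so that $h^\beta$ is a sufficiently large multiple, depending on $\eta$, of the rate in Theorem 2. Then

$$S^{-1/(2\beta)}\le h\le1,\qquad \frac1{Bh^2}\le\eta L .\tag{2}$$

Put $R=S^\eta h$. For $h\le b\le hL^{2/\beta}$, define

$$g_b^0(y)=(2\pi)^{-d}\int e^{i\xi\cdot y}\widehat K(b\xi)e^{-B\hat\kappa(i\xi/B)}d\xi,\qquad g_b(y)=g_b^0(y)\mathbb 1(|y|\le R),$$

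and let $a_b(x)=\mathbb Eg_b(\bar Z-x)$. We use two estimates of $a_b$:

$$\hat f_b(x)=\frac1n\sum_{\text{block 2}}g_b^0(\bar Z_s-x),\qquad \hat a_b(x)=\frac1n\sum_{\text{block 3}}g_b(\bar Z_s-x).$$

**Lemma 4.** *Under (2), with $E_b=\exp(C/(Bb^2))\le\Lambda$, we have for every $m$*

$$|g_b^0(y)|\le C_mE_bb^{-d}(1+|y|/b)^{-m},$$

$$\|g_b-g_b^0\|_\infty+\Big|\int g_b-1\Big|\le\frac1S,\qquad \|a_b-f_b\|_\infty\le\frac{b^\beta}L .$$

*Let $V_b(x)=\mathbb Eg_b^0(\bar Z-x)^2$. For each fixed $b$, with probability at least $1-1/S$, every $x\in\Omega$ satisfies*

$$|\hat f_b(x)-a_b(x)|\le C\Big(\sqrt{\frac{LV_b(x)}S}+\frac{LE_b}{Sb^d}+\frac1S\Big).\tag{3}$$

The proof is in Section S1.4.

When $\beta>2$, take the pilot estimate $p=\max(\hat f_h,-\delta/2)$ and set

$$\hat H=-\int_\Omega\big[\phi_\delta(p)+\phi_\delta'(p)(\hat a_h-p)\big]dx .\tag{4}$$

Section S1.8 shows that this estimator has error $O(\delta)$.

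### 2.5 Low smoothness: a polynomial correction across bandwidths

Now suppose $B>L$ and $\beta\le2$. Define

$$J=\lfloor\log_2(\eta L)\rfloor,\qquad \ell=4^{J/\beta}h,\qquad A=4^J\delta=C_1\ell^\beta .$$

Since $4^J\ge(\eta L)^2/4$, condition (2) and the middle term of $\psi$ give, respectively,

$$B\ell^2\ge1,\qquad S\ell^{\beta+d}\ge L .\tag{5}$$

The pilot $p=\max(\hat f_\ell,0)$ resolves density values down to $A$. A polynomial covers the remaining range from $A$ to $\delta$.

Its variables $z_t$ are indexed by finitely many accuracies $t\in[\delta,A]$. For a large constant $C_2$, give them the weights

$$w_t=(A/t)^{d/(2\beta)}\exp\{C_2(1+\eta L\delta/t)\},$$

which bound the cost of estimating them. Let $\|\Psi\|$ be the value obtained from a polynomial $\Psi$ by replacing each coefficient by its absolute value and each $z_t$ by $w_t$. This norm is submultiplicative.

**Lemma 5.** *For each $p\ge0$ there is an explicit polynomial $\Psi$ of degree at most $L$, with $\|\Psi\|\le A\Lambda$, that has the following property. Suppose $v\ge0$ and real numbers $y_t$ satisfy*

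$$|p-v|\le\tfrac1{100}\sqrt{A(v+A)},\qquad |y_t-v|\le t/100 .$$

*Put $z_t=(y_t-p)/\sqrt{A(p+A)}$. Then $|z_t|\le1/2$ and*

$$\big|\phi_\delta(y_\delta)-\phi_A(p)-\phi_A'(p)(y_\delta-p)-\Psi(z)\big|\le C\delta .$$

*Sketch of proof.* The difference $\phi_\delta-\phi_A$ is an integral of reciprocals. We approximate these by a scaled Newton iteration whose early steps use coarse inputs. Each step doubles the degree, so the expensive inputs, which enter last, have low degree. Section S1.6 contains the full proof. □

At each $x$ we apply the lemma with $p=p(x)$, $v=f(x)$ and $y_t=a_{b(t)}(x)$, where $C_1b(t)^\beta=t$. Expand $\Psi$ in the variables $y_t$ and replace each monomial $y_{t_1}\cdots y_{t_k}$ by

$$n^{-k}\sum_{s_1,\dots,s_k\ \text{distinct in block 3}}\ \prod_{i=1}^kg_{b(t_i)}(\bar Z_{s_i}-x).$$

Call the result $\hat\Psi_x$. The estimator is

$$\hat H=-\int_\Omega\big[\phi_A(p)+\phi_A'(p)(\hat a_h-p)+\hat\Psi_x\big]dx .\tag{6}$$

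Section S1.7 shows that it has error $O(\delta)$, which completes the proof of Theorem 2.

## 3 Results

### 3.1 The rate cannot be improved, even for known Gaussian error

**Theorem 3.** *Let $M\ge M_0$, and let the error law be $N(0,\sigma_0^2I_d)$ with fixed, known $\sigma_0>0$. For large $S$ and every $B\ge2$, any estimator of $I(f)$ has worst-case root mean squared error over $\mathcal F(\beta,M)$ at least $c(S^{-1/2}+\rho^\beta)$. If $\beta\le2$, this error is at least $c\psi(S,B)$. Here $c$ may depend on $\sigma_0$.*

The proof is in Section S1.9. For small $\sigma_0$ this error law belongs to $\mathcal E(\tau)$. If $\beta>2$ and (a) or (c) holds, the middle term of $\psi$ is dominated by the other two. Theorem 1 follows.

### 3.2 Two replicates give asymptotic unbiasedness, but exact unbiasedness is impossible

**Corollary 1.1.** *Fix any $B\ge2$, $\beta>0$, $d_x,d_y\ge1$ and $M\ge M_0$. Then*

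$$\mathcal R(S,B)\asymp(\log\log S/\log S)^\beta .$$

*In particular, the bias of our estimator tends to zero uniformly over $\mathcal F(\beta,M)$ and $\mathcal E(\tau)$. At no finite $S$ is any estimator exactly unbiased on $\mathcal F(\beta,M)$.*

The rate is case (c) of Theorem 1, and the last statement is proved in Section S1.9. For this model, these statements answer the question of [1]. The construction also removes the need for a transition matrix in the semi-discrete case.

**Corollary 1.2.** *Let $f$ be any density supported in $\Omega$, let the error law be an unknown member of $\mathcal E(\tau)$, and let $B\ge2$. For fixed finite measurable partitions of the two signal spaces, the mutual information between the true categories has a consistent, asymptotically unbiased estimator.*

*Proof.* Apply Lemma 3 to two replicates. Since $f_h\to f$ in $L^1$, the integrals of $\hat f$ over the joint categories within $\Omega$ converge in probability to the true probabilities. Project them onto the simplex and evaluate mutual information, which is bounded and continuous there. □

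### 3.3 A sharp number of replicates recovers the error-free rate

**Corollary 1.3.** *In case (a) or (b) of Theorem 1, $\mathcal R(S,B)$ has the order of the minimax error for $S$ error-free samples if and only if $B\gtrsim B_*$, where*

$$B_*=\begin{cases}S^{1/\beta}/\log S,&\beta\ge d,\\[2pt] S^{\frac2{\beta+d}}(\log S)^{\frac{2(\beta+2d)}{\beta(\beta+d)}-1},&\beta<d.\end{cases}$$

*Proof.* The error-free rate is the sum of the first two terms of $\psi$. Section S1.9 gives the lower bound, and Theorem 1 applied to arbitrarily many identical replicates gives the upper bound. Comparing this sum with $\rho^\beta$ gives $B_*$. □

For example, with two scalar signals and $\beta=2$, the rate $S^{-1/2}$ is attainable exactly when $B\gtrsim\sqrt S/\log S$.

## 4 Discussion

In the cases covered by Theorem 1, measurement error contributes a single additive term $\rho^\beta$. Up to about $\log S$ replicates, further replication helps only logarithmically. Beyond that point, the term decreases as $(B\log S)^{-\beta/2}$. Known Gaussian error is already as difficult, up to constants, as the whole class of unknown error laws.

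The result has several limitations. When $d\ge3$ and $\beta>2$, the upper and lower bounds are shown to match only under condition (c). The tuning uses $\beta$, $M$ and $\tau$. The constants are not optimized, and no numerical performance is claimed. Unbounded signals and errors whose law depends on the signal are not covered, and both are relevant to expression data.

## S1 Proofs

### S1.1 Smoothing changes the entropy by $O(h^\beta)$

We first record two consequences of nonnegativity. The first is the standard inequality

$$|f(y)-f(x)|\le C\big(\sqrt{f(x)|y-x|^\alpha}+|y-x|^\alpha\big).\tag{7}$$

It is immediate for $\alpha\le1$. For $\alpha>1$, Taylor's theorem gives $0\le f(x)-u|\nabla f(x)|+Cu^\alpha$ for all $u>0$. Hence $|\nabla f|\le Cf^{1-1/\alpha}$, and (7) follows from $f^{1-1/\alpha}u\le\sqrt{fu^\alpha}+u^\alpha$.

For the second, let $Q$ be a cube of side $r$, let $G=f+r^\beta$, and put $\gamma=1/(2\lceil\beta\rceil)$. Then

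$$\int_Q\big(\sup_QG/G\big)^\gamma\le C|Q|.\tag{8}$$

Indeed, a Taylor polynomial of $f$ plus a suitable multiple of $r^\beta$ lies between $G$ and $CG$ on $Q$. By the Remez inequality of [14], every nonzero polynomial $P$ of degree at most $k$ satisfies

$$|\{x\in Q:|P(x)|\le t\sup_Q|P|\}|\le C_{d,k}t^{1/k}|Q|.$$

Integrating this bound with $k=\lceil\beta\rceil$ gives (8).

*Proof of Lemma 1.* On the relevant range $|\phi_\delta'|\le CL$, so replacing $a$ by $f_h$ costs $C\delta$. We also have $0\le\phi_\delta(f)-f\log f\le\delta$ and

$$0\le\phi_\delta''(v)\le3/(v+\delta)\qquad(v\ge-\delta/2).\tag{9}$$

By Taylor's theorem, it remains to bound $\int_\Omega(f_h-f)\phi_\delta'(f)$. Write

$$\phi_\delta'(f)=\lambda+\log\delta+\frac f{f+\delta},\qquad\lambda=\log(1+f/\delta).$$

The fraction contributes $O(\delta)$. Since $f(y)\le C\operatorname{dist}(y,\Omega^c)^\beta$,

$$\Big|\int_\Omega(f_h-f)\Big|=\Big|\int_{\Omega^c}f_h\Big|\le C\int|K_h(u)||u|^{\beta+1}du\le Ch^{\beta+1}.$$

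Thus $\log\delta$ also contributes $O(\delta)$.

The function $\lambda$ is supported in $\Omega$. Tile space by cubes of side $h$ and apply (8) to their concentric triples, of which $O(h^{-d})$ meet $\Omega$. Since $f+\delta\asymp f+(3h)^\beta$, we obtain $\|\lambda-\lambda(\cdot-u)\|_1\le C$ for $|u|\le h$. The triangle inequality extends this to $C(1+|u|/h)$ for all $u$. Hence $\|\lambda-K_{2h}*\lambda\|_1\le C$.

The Fourier transform of $f_h-f$ vanishes on the support of that of $K_{2h}$. Therefore

$$\Big|\int(f_h-f)\lambda\Big|=\Big|\int(f_h-f)(\lambda-K_{2h}*\lambda)\Big|\le C\delta.\qquad\square$$

### S1.2 Two replicates determine the error transform near zero

*Proof of Lemma 2.* Let $D(z)=\mathbb Ee^{z\cdot Z_{11}}$ and $N(z)=\mathbb E[(Z_{11}-Z_{12})e^{z\cdot Z_{11}}]$. Choose $r_0$ so small that, for $|z|\le2r_0$, both integrands have bounded $k_0$th moments and both $D(z)$ and $\mathbb Ee^{z\cdot\epsilon}$ are within $1/4$ of one. Independence and $\mathbb E\epsilon=0$ give $\nabla\kappa=N/D$, $\nabla\kappa(0)=0$ and $|\kappa(z)|\le C|z|^2$.

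The errors of the empirical versions $\hat D,\hat N$ have $k_0$th moments $O(S^{-k_0/2})$ at each such $z$. By the sub-mean-value inequality for holomorphic functions, the same holds for their suprema over $|z|\le r_0$. Markov's inequality bounds these suprema by $S^{-1/2+1/k_0}$ with probability $1-C/S$.

Put $\hat G=\hat N/\hat D$ and

$$\hat\kappa(z)=\int_0^1z\cdot\big(\hat G(tz)-\hat G(0)\big)\,dt .$$

The holomorphic function $\hat G-\hat G(0)-\nabla\kappa$ vanishes at zero and is $O(S^{-1/2+1/k_0})$ on the ball. The Schwarz lemma supplies a factor $|z|$, and integration proves the claim. □

### S1.3 Extrapolation recovers the smoothed density

*Proof of Lemma 3.* We have $\mathbb Ee^{z\cdot\bar Z}=\mathcal M(z)e^{B\kappa(z/B)}$. Take $8\eta<r_0$. Because $B\le L$, the quantities $\mathbb E|e^{z\cdot\bar Z}|^4$, $|\mathcal M(z)|$ and $|e^{-B\hat\kappa(z/B)}|$ are at most $\Lambda$ for $|z|\le2\eta B$. Lemma 2 and the argument of Section S1.2, now with fourth moments, give

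$$\sup_{|z|\le\eta B}|\widehat{\mathcal M}(z)-\mathcal M(z)|\le\Lambda S^{-1/4}\le S^{-1/5}$$

with probability $1-C/S$.

Let $|\xi|\le1/h$, so that $|\xi|\le\eta L$. By Cauchy's estimate on the complex line through $\xi$, the degree-$j$ term of $\widehat{\mathcal M}-\mathcal M$ at $i\xi$ is at most $S^{-1/5}(L/B)^j$. For $j>k$, the degree-$j$ term of $\mathcal M$ is at most $(\sqrt d/h)^j/j!\le2^{-j}$. Since $\sum_{j\le k}(L/B)^j\le(2L/B)^k\le S^\eta$, Fourier inversion yields

$$\|\hat f-f_h\|_\infty\le Ck^d(S^{\eta-1/5}+2^{-k}).$$

As $\eta L/(2\log(eL))\le k\le L$, this is eventually smaller than any fixed power of $1/L$. Finally, $h\ge1/L$. □

### S1.4 The estimated kernels are localized and nearly unbiased

*Proof of Lemma 4.* By (2) and $B>L$, we have $bB\ge\eta^{-1/2}$. The function $\omega\mapsto\exp\{-B\hat\kappa(i\omega/(bB))\}$ is therefore holomorphic and bounded by $E_b$ on $|\omega|\le2$. Cauchy's estimates bound its derivatives on the unit ball, and integration by parts gives the decay of $g_b^0$. Since $R/b\ge S^{\eta/2}$ and $\int g_b^0=1$, taking $m$ large proves the truncation bounds.

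Next,

$$\mathbb Eg_b^0(\bar Z-x)-f_b(x)=\int f(x+y)\Delta_b(y)\,dy,$$

where $\Delta_b$ has Fourier multiplier $\widehat K(b\xi)(e^{B(\kappa-\hat\kappa)(i\xi/B)}-1)$. The same argument gives

$$|\Delta_b(y)|\le C_mLS^{-1/2+1/k_0}b^{-d}(1+|y|/b)^{-m}.$$

The multiplier vanishes to second order at zero, so $\Delta_b$ annihilates affine functions. The integral is thus at most

$$CLS^{-1/2+1/k_0}b^\alpha\le CLS^{-1/k_0}b^\beta,$$

where we used $b\ge S^{-1/(2\beta)}$ and $\alpha/(2\beta)\ge2/k_0$. Adding the truncation error proves the bound on $a_b-f_b$.

Finally, $g_b^0$ and $\sqrt{V_b}$ have Lipschitz constants bounded by a fixed power of $S$. Bernstein's inequality and a union bound over a grid of polynomial size give (3). □

### S1.5 The linear correction has variance $O(\delta^2)$

Let $q(y)=\mathbb Ef(y-\bar\epsilon)$ be the density of $\bar Z$, where $\bar\epsilon$ is the averaged error. We have $\mathbb E|\bar\epsilon|^m\le C_mB^{-m/2}$, so (7) gives

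$$q(y)\le C\big(f(x)+|y-x|^\alpha+B^{-\alpha/2}\big).\tag{10}$$

**Lemma S1.** *Assume (2). Let $\delta\le t\le D\le\Lambda h^\alpha$. Let $p\ge-t/2$ be a fixed function with $|p-f|\le\sqrt{D(f+D)}$ on $\Omega$. Then*

$$\operatorname{Var}\int_\Omega\phi_t'(p)\,\hat a_h\le C\delta^2 .$$

*Proof.* Enlarge $D$ so that $D\ge R^\alpha\ge B^{-\alpha/2}$. Then $q\le C(f+D)$. The variance equals $n^{-1}\int\Gamma^2q$, where

$$\Gamma(y)=\int_\Omega\phi_t'(p(x))g_h(y-x)\,dx .$$

The function $\Gamma$ is bounded by $\Lambda$ and supported on a set of volume at most $\Lambda$. For any constant $C'$, the region $f\le C'D$ therefore contributes at most $\Lambda D$ to $\int\Gamma^2q$.

Suppose $f(y)>C'D$, with $C'$ large, and let $|x-y|\le R$. By (7), $f(x)>0$, so $x\in\Omega$. Moreover, $|p(x)+t-f(y)|\le C\sqrt{Df(y)}\le f(y)/2$. It follows that

$$\phi_t'(p(x))=1+\log f(y)+O\big(\sqrt{D/f(y)}\big).$$

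Lemma 4 now gives $|\Gamma(y)|\le2(1+|\log f(y)|)+\Lambda\sqrt{D/f(y)}$. On this region $q\le Cf$, so its contribution is at most $C+\Lambda D$.

The variance is thus at most $(C+\Lambda h^\alpha)/S$. By (2), $1/S\le h^{2\beta}$ and $h^\alpha/S\le S^{-\alpha/(2\beta)}h^{2\beta}$. Taking $\eta$ small finishes the proof. □

### S1.6 The multiscale polynomial is accurate and has small norm

The scaling in the iteration below follows Pan and Schreiber [15]. Combining polynomial acceleration with a hierarchy of resolutions is an idea from multilevel preconditioning [16].

*Proof of Lemma 5.* Put $P=p+A$ and $N=\sqrt{AP}$. The hypotheses give $0.99\le P/(v+A)\le1.01$ and $|z_t|\le1/2$. Regard $y_t=p+Nz_t$ as a polynomial in $z_t$. Then

$$\|(y_t+u)/P\|\le2w_t\qquad(0\le u\le A).\tag{11}$$

We approximate both parts of the identity

$$\phi_\delta(y_\delta)=\phi_A(y_\delta)+\int_\delta^A\Big(\frac u{y_\delta+u}-1\Big)du .\tag{12}$$

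*Step 1: a reciprocal within a constant factor.* Let $t_i=4^i\delta$ and fix $0\le j<J$. For $j<i\le J$, put

$$e_i=(1+\min(i-j,J-i))^{-2}.$$

Then $4^{j-i}\le e_i\le1$ and $\sum e_i\le4$. In particular, $e_it_i\in[\delta,A]$. Starting from $W_J=1/(2P)$, define

$$W_{i-1}=\frac4{(1+3e_i)^2}\,W_i\big[1+2e_i-W_i(y_{e_it_i}+t_j)\big].$$

We claim that the values of these polynomials satisfy

$$0<W_i\le1/t_i,\qquad m_i\le W_i(v+t_j)\le1,\qquad m_i=\tfrac13\,4^{j-i}\prod_{l>i}(1+3e_l)^{-2}.$$

For $i=J$ this follows from $(v+t_j)/(v+A)\ge t_j/A$. Assume it for some $i>j$, and write $r=W_i(v+t_j)$. Since $W_i|y_{e_it_i}-v|\le e_i$, the bracket lies between $1+e_i-r>0$ and $1+3e_i-r$. Thus $0<W_{i-1}\le4W_i$. Because $m_i\le e_i$ and $m_i\le r\le1$,

$$r(1+e_i-r)\ge r(1+m_i-r)\ge m_i,\qquad r(1+3e_i-r)\le\tfrac14(1+3e_i)^2 .$$

This proves the claim for $i-1$. In particular, $c\le W_j(v+t_j)\le1$ for an absolute constant $c>0$.

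To bound the norm, let $\omega_i=\log\max(1,\|PW_i\|)$. By (11), $\omega_J=0$ and $\omega_{i-1}\le2\omega_i+\log(20w_{e_it_i})$. Using $2^J\le\eta L$, we get

$$\omega_j\le C\sum_{i=j+1}^J2^{i-j}\big[1+J-i+\eta L4^{-i}(1+i-j)^2\big]\le C\eta L2^{-j}.\tag{13}$$

Also $\deg W_j\le2^{J-j}-1$.

*Step 2: refining the reciprocal.* Let $u\in[t_j,4t_j]$, $t'=2^{j/2}\delta$ and $y'=y_{t'}$. The ratio $(y'+u)/(v+t_j)$ lies in $[0.99,4.01]$, so $W_j(y'+u)/5\in[c,1]$ after decreasing $c$. For $k_j=\lceil C(j+1)\rceil$ with $C$ large, the polynomial

$$U_u=\frac{W_j}5\sum_{k=0}^{k_j-1}\Big(1-\frac{W_j(y'+u)}5\Big)^k$$

satisfies $0\le1-U_u(y'+u)\le4^{-j}$ and $0<U_u\le2/t_j$. Since $|y'-y_\delta|\le t'$, we have $|1-U_u(y_\delta+u)|\le C2^{-3j/2}$.

One Newton step squares this error. With $Q_u=U_u(2-U_u(y_\delta+u))$, we obtain $|1-Q_u(y_\delta+u)|\le C8^{-j}$. Summing over $j$,

$$\int_\delta^Au\Big|Q_u-\frac1{y_\delta+u}\Big|du\le C\sum_jt_j8^{-j}\le C\delta .\tag{14}$$

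By (11) and (13),

$$\log\|PU_u\|\le C(j+1)\big(1+J+\eta L2^{-j/2}\big)\le C\eta L,$$

where we used $(1+J)^2\le C2^J$. Since $w_\delta\le\Lambda$ and $u\le P$, it follows that $\|uQ_u\|\le\Lambda$. The degree of $Q_u$ is at most $C(j+1)2^{J-j}\le C\eta L$, which is at most $L$ for small $\eta$.

*Step 3: the smooth part.* For $k\ge2$, the $k$th Taylor coefficient of $\phi_A$ at $p$ has absolute value at most $P^{1-k}$. Therefore

$$\phi_A(p+Nz)-\phi_A(p)-\phi_A'(p)Nz=A\sum_{k\ge2}c_kz^k,\qquad|c_k|\le1 .$$

Let $T$ be the truncation of this series at degree $2J$. On $|z|\le1/2$ its error is at most $A4^{-J}=\delta$, and $|T''|\le CA$.

Put $z'=z_{2^{J/2}\delta}$ and $T_*=T(z')+T'(z')(z_\delta-z')$. Then

$$|T_*-T(z_\delta)|\le CA\,(2^{J/2}\delta/A)^2\le C\delta,$$

$$\log(\|T_*\|/A)\le CJ(J+\eta L2^{-J/2})+\log w_\delta\le C\eta L .$$

By (12) and (14), the polynomial $\Psi=T_*+\int_\delta^A(uQ_u-1)\,du$ has all the required properties. □

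### S1.7 The polynomial estimator attains the rate when $\beta\le2$

*Bias.* By Lemma 4, (5) and (10),

$$V_b(x)\le CE_b^2b^{-d}(f(x)+\ell^\beta)\qquad(h\le b\le\ell).\tag{15}$$

Also $E_\ell\le C$. Thus (3) and (5) give $|p-f|\le C\sqrt{\ell^\beta(f+\ell^\beta)}$ on $\Omega$ with probability $1-1/S$. This constant does not depend on $C_1$, so the hypotheses of Lemma 5 hold when $C_1$ is large. Condition on such a second block.

By the factorial moment formula for Poisson processes, $\hat\Psi_x$ is unbiased for $\Psi(z)$. Lemmas 5 and 1 then bound the bias of (6) by $C\delta$.

*Variance.* We use a form of the Poisson Fock space isometry [17], which can be checked directly. Fix $x$, and let $g(y)$ be the vector with entries $g_{b(t)}(y-x)$. Put $a=\int gq$ and $\Sigma=n^{-1}\int gg^Tq$. The product $\Pi(u)=\prod_{\text{block 3}}(1+u\cdot g(\bar Z_s)/n)$ satisfies

$$\mathbb E\,\Pi(u)\Pi(u')=e^{u\cdot a+u'\cdot a+u^T\Sigma u'}=\mathbb E\,e^{u\cdot(a+\zeta)+u'\cdot(a+\bar\zeta)},$$

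where $\zeta$ is a centered circular complex Gaussian vector with covariance $\Sigma$.

Our estimator of a real polynomial $F(a)$ is $F(\partial_u)\Pi(u)|_{u=0}$. Differentiating the identity shows that its second moment is $\mathbb E|F(a+\zeta)|^2$. Since $\mathbb EF(a+\zeta)=F(a)$, we obtain, with $N=\sqrt{A(p+A)}$,

$$\operatorname{Var}\hat\Psi_x=\mathbb E|\Psi(z+\zeta/N)-\Psi(z)|^2 .$$

Let $\theta^2=L/(S\ell^{\beta+d})$, which is at most one by (5). Since $\beta\le2$, we have $1/(Bb(t)^2)\le\eta L\delta/t$. For $k\le L$ and $C_2$ large, (15) gives

$$\big(\mathbb E|\zeta_t/N|^{2k}\big)^{1/(2k)}\le\frac{\sqrt{L\Sigma_{tt}}}N\le C\theta E_{b(t)}\Big(\frac At\Big)^{d/(2\beta)}\le\frac{\theta w_t}2 .$$

The increment of a monomial of degree $k$ expands into fewer than $2^k$ products, each containing at least one factor $\zeta_t/N$. Hölder's inequality and $|z_t|\le w_t/2$ bound its $L^2$ norm by $\theta$ times the product of its weights. Summing over monomials gives

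$$\operatorname{Var}\hat\Psi_x\le\theta^2\|\Psi\|^2\le\Lambda\theta^2A^2 .$$

The statistic $\hat\Psi_x$ uses only Poisson points within distance $R$ of $x$. Statistics at locations more than $2R$ apart are therefore independent, and

$$\operatorname{Var}\int_\Omega\hat\Psi_x\,dx\le\Lambda R^d\theta^2A^2\le\frac{\Lambda A}S\le\frac{\Lambda\delta}S\le\delta^2 .$$

Lemma S1 with $t=D=A$ handles the linear term. Hence (6) has root mean squared error $O(\delta)$. □

### S1.8 The linear correction attains the rate when $\beta>2$

Put $\nu=1/(Sh^d)$. Since $h\ge S^{-1/(2\beta+d-2)}$, for each $0\le u<2\beta-2$ there is $c_u>0$ with

$$\nu\le S^{-c_u}h^u .\tag{16}$$

In particular, $\nu\le h^\beta\le h^2$.

Let $G^*(x)=R^\beta+\sup_{|y-x|\le2R}f(y)$. Because $R\sqrt B\ge S^\eta/\sqrt L$, a high moment bound gives $\mathbb P(|\bar\epsilon|>R)\le1/S$. Hence $q(y)\le CG^*(x)$ for $|y-x|\le R$, and $V_h\le\Lambda h^{-d}G^*$. Since $a_h\ge-\delta/2$, on the event (3) we have

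$$|p-a_h|\le|\hat f_h-a_h|\le\Lambda\sqrt{\nu G^*}.$$

Condition on this event. By (7), $G^*\le\Lambda(f+h^2)$. Lemma S1 therefore applies with $t=\delta$ and bounds the variance of (4) by $C\delta^2$.

For positive $u,v$ we have

$$u\log(u/v)-u+v\le4\big(1+\log_+(u/v)\big)(u-v)^2/u,$$

as one sees by treating $v\ge u/2$ and $v<u/2$ separately. Together with (9), this gives

$$|\phi_\delta(a_h)-\phi_\delta(p)-\phi_\delta'(p)(a_h-p)|\le CL\frac{(p-a_h)^2}{f+\delta}\le\Lambda\nu\frac{G^*}{f+\delta}.$$

Cover $\Omega$ by grid cubes of side $R$, with total volume at most $\Lambda$. For one such cube, let $Q$ be the concentric cube of side $5R$ and let $G=f+(5R)^\beta$. On the smaller cube, $G^*/(f+\delta)\le\Lambda\sup_QG/G$. By (7), $\sup_QG/G\le Ch^{2-\beta}$ on $Q$. Combining this bound with (8) yields

$$\int_\Omega\frac{G^*}{f+\delta}\le\Lambda h^{-(\beta-2)(1-\gamma)}.$$

Apply (16) with $u=\beta+(\beta-2)(1-\gamma)<2\beta-2$. The integrated remainder is at most $\Lambda S^{-c_u}h^\beta$, which is at most $\delta$ for small $\eta$. Lemma 1 now bounds the bias by $C\delta$. □

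### S1.9 Each term of the rate is necessary

*Proof of Theorem 3.* We use Le Cam's two-point bound: if the laws of the data under two densities have total variation distance at most $1/2$, the minimax error is at least a constant times the difference of their targets. Lower bounds for error-free data also apply to noisy data, because the noise can be simulated. Below, coordinate $x_1$ belongs to the first signal and $x_d$ to the second.

*The term $\rho^\beta$.* The averages $\bar Z_s$ are sufficient, with error variance $\sigma^2=\sigma_0^2/B$ per coordinate. We match moments locally, as in [13].

Fix a closed interval $T\subset(0,1)$ and a smooth function $0\le\chi\le1$, supported in the interior of $\Omega$ and equal to one on $T^d$. Fix a smooth density $f_*$ supported in $\Omega$ away from the support of $\chi$. Put

$$\lambda=\max(1,L/B),\qquad k=\Big\lceil\frac{16L}{\log(e\lambda)}\Big\rceil,\qquad D=c_0\min\big(1,\sqrt{L/B}\big),$$

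where $c_0=\min(\sigma_0,|T|/4)$. Then $D/k\asymp\rho$ and $D^2/\sigma^2\le L/\lambda$. Since $\log(e\lambda)\le2\sqrt\lambda$,

$$\frac{eD^2}{\sigma^2k}\le\frac1{e\sqrt\lambda},\qquad\Big(\frac{eD^2}{\sigma^2k}\Big)^k\le S^{-8}.\tag{17}$$

Let $u_0(x)=\operatorname{sign}\sin((k+1)\arccos x)$ on $[-1,1]$, extended by zero. This classical function is orthogonal to all polynomials of degree below $k$. Indeed, after the substitution $x=\cos\vartheta$, such a polynomial times $\sin\vartheta$ has sine frequencies at most $k$, whereas $u_0$ has only multiples of $k+1$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Its Hermite expansion, the Cauchy–Schwarz inequality and (17) give

$$\|u_0(\cdot/D)*\varphi_\sigma\|_1\le2D\Big(\sum_{j\ge k}\frac{(D/\sigma)^{2j}}{j!}\Big)^{1/2}\le CDS^{-4}.$$

Convolve $u_0$ with a fixed smooth probability density rescaled to $[-1/(8k),1/(8k)]$, and call the result $u$. The last bound also holds for $u$. Moreover, $u$ is supported in $[-2,2]$, $|u|\le1$, $\|u^{(j)}\|_\infty\le C_jk^j$, and $|u|=1$ on a set of length at least one.

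Let $w$ be a sum of $\lfloor|T|/(4D)\rfloor$ disjoint translates of $u(\cdot/D)$ supported in $T$. Then

$$\int w=0,\qquad\int w^2\ge c,\qquad\|w^{(j)}\|_\infty\le C_j\rho^{-j},\qquad\|w*\varphi_\sigma\|_1\le CS^{-4}.$$

Fix a nonzero smooth function $v(x_2,\dots,x_d)$ supported in $T^{d-1}$, with $|v|\le1/2$ and $\int v\,dx_d=0$. For $a=c\rho^\beta$, define

$$f_0=\Big(1-a\int\chi\Big)f_*+a\chi,\qquad f_1=f_0+a\,w(x_1)v(x_2,\dots,x_d).$$

For small $c$ and large $M_0$, both densities lie in $\mathcal F(\beta,M)$. Their data laws have total variation distance $O(S^{-3})$. Their marginals agree, so

$$I(f_1)-I(f_0)=a\int_{T^d}(1+wv)\log(1+wv)\ge ca\int w^2v^2\ge c\rho^\beta .$$

*The term $S^{-1/2}$.* Choose a smooth density $\tilde f$ supported in $\Omega$ and proportional to $e^{x_1x_d}$ on a small cube. Let $\tilde\chi\ge0$ be a nonzero smooth function supported inside that cube, and put $\tilde f_t=\tilde f+t\,\partial_1\partial_d\tilde\chi$. The marginals do not depend on $t$. Integration by parts gives

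$$I(\tilde f_t)-I(\tilde f)=t\int\tilde\chi+O(t^2).$$

The chi-squared divergence of $\tilde f_t$ from $\tilde f$ is $O(t^2)$. Taking $t=c/\sqrt S$ proves the bound, even for error-free data.

*The middle term.* Let $\beta\le2$. We may assume $\beta<d$, since otherwise $S^{-1/2}$ dominates. Han et al. [5, Theorem 7] prove that estimating $H(f)$ from $S$ error-free samples has minimax root mean squared error at least

$$cS^{-\beta/(\beta+d)}L^{-(\beta+2d)/(\beta+d)}$$

over their ball $\mathrm{Lip}_{\beta,\infty,d}$ of densities supported in $\Omega$, for a sufficiently large fixed radius. That ball is contained in $\mathcal F(\beta,M_0)$ when $M_0$ is large.

By Theorem 2 with arbitrarily many identical replicates, error-free data determine both marginal entropies with error $O(S^{-1/2}+S^{-\beta/(\beta+d-1)})$. This is of smaller order than the last display. By (1), the same lower bound must hold for $I(f)$. □

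*Proof that exact unbiasedness is impossible.* Fix one pair $f_0,f_1$ as above, and let $f_t=(1-t)f_0+tf_1$ for $0\le t\le1$. For any fixed error law, the expectation of an integrable estimator based on $S$ samples is a polynomial in $t$ of degree at most $S$. In contrast,

$$I(f_t)-I(f_0)=a\sum_{m\ge2}\frac{(-t)^m}{m(m-1)}\int(wv)^m$$

has a positive coefficient at every even order $m\ge2$. The two functions cannot agree on $[0,1]$. □
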